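# The Proximal Height of a Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal ID algorithm removes hidden confounders one after another, solving each integral equation in a distribution recovered from the previous one. We ask how deeply such steps must be nested, and what the nesting costs in data. We answer this for graphs whose hidden variables are exogenous and are either unmeasured or measured with Gaussian error, where the measurements may affect other variables. A polynomial-time procedure assigns each causal effect a *height* $h$. If $h$ is infinite, the effect is not identified. Otherwise the minimax error lies between two negative powers of the $h$-fold iterated logarithm of the sample size. Height zero is the criterion of the ID algorithm, and every height occurs. For an iterated proximal front-door model, with unknown error laws and bounded bridge functions, we also find the exact rate.

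## 1. Introduction

Whether a causal effect can be learned despite hidden confounding depends on the causal graph. The ID algorithm decides this question in the nonparametric model (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Its formulas use only sums, products and ratios. When densities are bounded above and below, a small error in the observed law therefore causes a comparable error in the effect.

Proxies identify further effects. A known error mechanism can be inverted (Kuroki and Pearl, 2014; Vollmer et al., 2026). An unknown one can be bypassed with a bridge function (Miao et al., 2018), or recovered from several proxies (Guo et al., 2026). The proximal ID algorithm of Shpitser, Wood-Doughty and Tchetgen Tchetgen (2021) interleaves bridge equations with the fixing steps of the ID algorithm, and Schott (2026) enlarges its set of operations. These works give sufficient conditions for identification.

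A proximal step, unlike a fixing step, is ill-posed. A single Gaussian deconvolution already has a logarithmic rate (Carroll and Hall, 1988; Fan, 1991). Meza and Singh (2025) observe that ill-posedness may compound when two equations are nested, and give upper bounds that limit the compounding. Such bounds concern a given system of equations. They do not say whether another fixing sequence, or another method altogether, would avoid the nesting.

We show that, for Gaussian proxies of exogenous confounders, the graph determines exactly how much nesting is unavoidable. The sample size needed for accuracy $\varepsilon$ is a tower of exponentials topped by a power of $1/\varepsilon$, and the height of the tower is computable in polynomial time. The same computation is sound and complete for identification. Great heights arise from an ordinary feature of observational studies: treatments respond to earlier test results.

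In §2 we state the model. In §3 we treat an iterated front-door graph, where the mechanism behind the lower bound is explicit. In §4 we review fixing, and §5 gives the general result. We conclude in §6. The main proof is in the Appendix.

## 2. Notation and Illustration

Let $\mathcal G$ be a directed acyclic graph. Its hidden variables $\vec H$ consist of proxy-admitting variables $\vec U$ and ordinary hidden variables $\vec L$. Its observed variables are the proxies $Z_U$, $U\in\vec U$, and a further set $\vec O$. To avoid boundary and tail effects, every variable takes values in the circle $\mathbb R/2\pi\mathbb Z$. Densities and integrals refer to the uniform probability measure.

**Assumption 2.1 (exogenous confounders).** Hidden variables have no parents, and the only parent of $Z_U$ is $U$. Vertices of $\vec O$ may have any parents, including proxies.

**Assumption 2.2 (Gaussian proxies).** $Z_U$ equals $U$ plus independent standard normal noise, modulo $2\pi$. The noise density $\varphi$ has Fourier coefficients $\tau_k=e^{-k^2/2}$.

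**Assumption 2.3 (smoothness and positivity).** Fix an integer $s\ge1$ and $M\ge4$. The density of each hidden variable, and the mechanism $f_v=p(v\mid \mathrm{pa}(v))$ of each $v\in\vec O$, is at least $1/M$. Its partial derivatives of orders $0,\dots,s$ are continuous and bounded by $M$.

Call this class $\mathcal P$. Given disjoint $\vec A,\vec Y\subseteq\vec O$ with $\vec Y\neq\emptyset$, the target is $\psi(\vec y,\vec a)=p(\vec y\mid \mathrm{do}(\vec a))$. Write $p$ for the observed density and $\|\cdot\|$ for the supremum norm. The minimax risk from $n$ independent observations is
$$\mathcal R_n=\inf_{\hat\psi}\sup_{\mathcal P}\ \mathrm E\|\hat\psi-\psi\|.$$
Put $\log_0n=n$ and $\log_{h+1}n=\log\log_hn$. The positive constants $c,K$ depend only on $\mathcal G,s,M$, and may change from line to line.

Two standard facts will be used throughout.

**Lemma 1.** (a) If two models have $\|p-p'\|\le1/n$, then $\mathcal R_n\ge\|\psi-\psi'\|/4$.

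(b) If $\|\psi-\psi'\|\le\Omega(\|p-p'\|)$ for all pairs of models, with $\Omega$ nondecreasing, then $\mathcal R_n\le\Omega(n^{-c})+Kn^{-c}$.

*Proof.* In (a), the two sample laws are within $1/2$ in total variation, and Le Cam's two-point argument applies (Tsybakov, 2009, Chapter 2). In (b), the observed densities are uniformly Lipschitz, so a histogram has expected supremum error at most $Kn^{-2c}$. Choose a model whose observed density is nearly closest to the histogram, report its $\psi$, and apply Markov's inequality. ∎

**Lemma 2.** Let $\omega(\eta)=\{\log(e+1/\eta)\}^{-1/2}$. Suppose $F$ is a function of $l$ variables with $\|\varphi^{\otimes l}*F\|\le\eta$. Then $\|F\|\le K'\omega(\eta)$, where $K'$ depends only on $l$ and on bounds for $F$ and its Lipschitz constant.

*Proof.* Convolution with a Jackson kernel of degree $N$ in each variable changes $F$ by $O(1/N)$ (DeVore and Lorentz, 1993, Chapter 7). The result is bounded by $(2N+1)^le^{lN^2/2}\eta$. Take $N^2$ near $\log(1/\eta)/l$. ∎

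For illustration, let $U$ confound $A\to Y$. If $Z_U$ has no children, then $p(z,a,y)$ is a convolution of $p(u,a,y)$, and the lemmas give a logarithmic rate. If $Z_U$ has a child, the observed density need not be a convolution, and the child's mechanism must be removed first. Removing it may require the proxy of another confounder.

## 3. The Iterated Proximal Front-Door Model

Let $\mathcal G_d$ have hidden variables $U_1,\dots,U_d$ with proxies $Z_1,\dots,Z_d$, and
$$\mathrm{pa}(A_i)=\{U_i,Z_{<i},A_{<i}\},\quad \mathrm{pa}(W_i)=\{U_i,A_{>i}\},\quad \mathrm{pa}(Y)=\{U_i,A_i,W_i:i\le d\}.$$
The target is $p(y\mid\mathrm{do}(a_1,\dots,a_d))$. Each $A_{i+1}$ lies on a path $Z_i\to A_{i+1}\to W_i$, as the mediator does in the proximal front-door graph of Shpitser et al. (2021). Here the mediator has a confounder of its own.

Let $q_i$ be the density of $(Y,A_{\le i},Z_{\le i},W_{\le i})$ under $\mathrm{do}(a_{>i})$, so $q_d=p$ and $q_0=\psi$. Write $R=(Y,W_{<i})$ and $X=(A_{<i},Z_{<i})$, and suppress $a_{>i}$. The proximal ID algorithm passes from $q_i$ to $q_{i-1}$ using $Z_i$ as control proxy and $W_i$ as outcome-inducing proxy. In this section only, we replace Assumption 2.2 by the following two.

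**Assumption 3.1 (stable completeness).** $Z_i$ is $U_i$ plus independent noise with an unknown density $\varphi_i$ satisfying $|\hat\varphi_i(k)|\ge\tau_k$ for all $k$.

**Assumption 3.2 (bounded bridge functions).** For each $i$ there is $b_i$ with $\|b_i\|\le M$ and
$$q_i(r,a_i,z_i,x)=\int b_i(r,w_i,a_i,x)\,q_i(w_i,a_i,z_i,x)\,dw_i .$$

The proof of Lemma 1 applies unchanged to this class.

**Theorem 3 (iterated front-door rate).** Under Assumptions 2.1, 2.3, 3.1 and 3.2, the minimax risk in $\mathcal G_d$ is of exact order $(\log_dn)^{-s}$. The lower bound holds even when the noise is known to be Gaussian.

*Proof.* For the upper bound, take two models with $\|q_i-q_i'\|\le\eta$. Insert the bridge function of the second into the first, and set
$$G(u)=\Big\{q_i(r\mid a_i,u,x)-\int b_i'\,f_{W_i}(w_i\mid u)\,dw_i\Big\}f_{A_i}(a_i\mid u,x)\,p(u).$$
Under $\mathrm{do}(a_{>i})$, $Z_i$ has no children and $U_i$ is independent of $X$. The bridge equation of the second model therefore gives $\|\varphi_i*G\|\le K\eta$, so $|\hat G(k)|\le K\eta e^{k^2/2}$.

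Adjusting for the parents of $A_i$ gives
$$q_{i-1}(r,x)-\int b_i'\,q_i(w_i,x)\,dw_i=p(x)\int G/f_{A_i}\,du .\tag{1}$$
Both $G$ and $1/f_{A_i}$ have $s$ bounded derivatives in $u$. By Parseval's identity, split at frequency $N$, the right side is at most $K(\eta Ne^{N^2/2}+N^{-2s})$ in absolute value. It vanishes when both models equal the second. Taking $N^2$ near $\log(1/\eta)$ yields $\|q_{i-1}-q_{i-1}'\|\le K\{\log(1/\eta)\}^{-s}$ for small $\eta$. Iterate $d$ times and apply Lemma 1(b).

For the lower bound, take uniform $U_i$ and Gaussian noise. For a large integer $N_1$ and a small constant $\kappa$, put
$$N_{i+1}=\lceil e^{N_i^2/(8s)}\rceil,\qquad \kappa_i=\kappa N_i^{-s},\qquad c_i=\cos(a_i+N_iu_i),\qquad e_0=\kappa_1^2,$$
$$f_{A_i}=1+\rho_ic_i,\qquad f_{W_i}=1+\kappa_i\cos(w_i-N_iu_i),\qquad f_Y^\pm=1\pm\frac{(e_0+\sum_i\kappa_ic_i)\cos y}{\prod_if_{W_i}} .$$
Here, recursively, $\rho_i=-2e_{i-1}/\kappa_i$ and $e_i=e_{i-1}+\kappa_i\mathrm E[c_i\mid\vec a,\vec z]$. The $U_i$ are independent given $(\vec a,\vec z)$. With $\theta_i=a_i+N_iz_i$, direct integration gives
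$$e_i=\kappa_i\,\frac{(1-\rho_i^2/2)\,\tau_{N_i}\cos\theta_i+(\rho_i/2)\,\tau_{2N_i}\cos2\theta_i}{1+\rho_i\tau_{N_i}\cos\theta_i}.\tag{2}$$
Thus $e_i$ depends only on parents of $A_{i+1}$.

If $\|\rho_i\|_{C^s}\le2\kappa_i$, then (2) gives $\|e_i\|_{C^s}\le K\tau_{N_i}\le\kappa_{i+1}^2$, and so $\|\rho_{i+1}\|_{C^s}\le2\kappa_{i+1}$. By induction, Assumption 2.3 holds. Moreover
$$q_i^\pm(r\mid a_i,u_i,x)=\prod_{j<i}\mathrm E[f_{W_j}(w_j\mid U_j)\mid x]\pm(e_{i-1}+\kappa_ic_i)\cos y .$$
Replacing $\kappa_ic_i$ here by $2\cos(a_i+w_i)$ gives a bridge function bounded by $4$.

Finally, $\psi^\pm=1\pm e_0\cos y$, whereas $p^+-p^-=2p(\vec a,\vec z)\,e_d\cos y$. The latter is below $1/n$ for some $N_1$ with $N_1^2\le K\log_dn$. Lemma 1(a) completes the proof. ∎

Each treatment reads the discrepancy left by the earlier stages, and cancels it using a much higher frequency of its own confounder. What remains is exponentially smaller.

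## 4. Fixing and Closures

We return to $\mathcal P$. Put $f_U=p(u\mid z_U)$ for $U\in\vec U$, and $f_L=p(l)$ for $L\in\vec L$. For $J\subseteq\vec H$, let $\mathbb E_J$ integrate out the variables in $J$ against these densities. For $C\subseteq\vec O$, define the kernel
$$Q_J[C]=\mathbb E_J\prod_{v\in C}f_v .$$
It treats the hidden variables outside $J$ as observed. In particular $Q_{\vec H}[\vec O]=p(\vec o\mid\vec z)$.

Two vertices of $\vec O$ are *$J$-adjacent* if they share a parent in $J$. This defines $J$-paths and $J$-components. The *closure* $\mathrm{cl}_J(B)$ is the largest $C$ with $B\subseteq C\subseteq\vec O$ in which every vertex has both a directed path and a $J$-path to $B$ inside $C$. It increases with $J$ and with $B$. This is the closure of Evans and Richardson (2019). The next lemma restates the fixing calculus of Tian and Pearl (2002) and Richardson et al. (2023).

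**Lemma 4.** If $C\supseteq\mathrm{cl}_J(B)$, then $Q_J[\mathrm{cl}_J(B)]$ is a Lipschitz function of $Q_J[C]$ on $\mathcal P$.

*Proof.* A vertex with no child in $C$ is removed by integrating over it. If $C'$ is a union of $J$-components of $C$, then in a topological order
$$Q_J[C']=\prod_{v\in C'}Q_J[C_{\le v}]\big/Q_J[C_{<v}].$$
All kernels are bounded above and below, so both operations are Lipschitz. Alternately discarding non-ancestors of $B$ and components that miss $B$ ends at $\mathrm{cl}_J(B)$. ∎

## 5. The Proximal Height

### 5.1 The General Case

For $B\subseteq\vec O$, define
$$J_0(B)=\vec H,\qquad C_t(B)=\mathrm{cl}_{J_t(B)}(B),\qquad J_{t+1}(B)=\vec L\cup\{U\in\vec U: Z_U\in\mathrm{pa}(C_t(B))\}.\tag{3}$$
Each round fixes what it can, then deconvolves every confounder whose proxy has no remaining child. The variables in $J_t(B)$ are those still hidden after $t$ rounds. By induction, $J_t(B)$ and $C_t(B)$ decrease with $t$ and increase with $B$. They are constant for $t\ge|\vec U|$.

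Let $T$ consist of $\vec Y$ and the vertices of $\vec O\setminus\vec A$ with a directed path to $\vec Y$ avoiding $\vec A$. For $x\in T$, construct the *block* $B_h(x)$ as follows. Start from $B=\{x\}$. While some $v\in T\setminus B$ is $J_h(B)$-adjacent to $B$, add $v$ to $B$. By monotonicity, the result is the smallest subset of $T$ that contains $x$ and admits no addition.

**Definition 5.** Level $h$ *passes* if $C_h(B_h(x))=B_h(x)$ for every $x\in T$. The *proximal height* of $\psi$ is the least level that passes, or $\infty$ if none does.

Only levels $0,\dots,|\vec U|$ need checking, so the height is computable in polynomial time.

**Theorem 6 (proximal height).** Suppose Assumptions 2.1–2.3 hold, and let $h$ be the height of $\psi$.

(a) If $h<\infty$, then $\psi$ is identified in $\mathcal P$, and for all large $n$
$$(\log_hn)^{-K}\le\mathcal R_n\le(\log_hn)^{-c}.$$

(b) If $h=\infty$, then two models in $\mathcal P$ have the same observed law and different $\psi$.

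At level $0$ the blocks are the districts of $T$, and the test is that of the ID algorithm. In $\mathcal G_d$ we have $J_t(\{Y\})=J_t(T)=\{U_1,\dots,U_{d-t}\}$, so the height is $d$. Deleting the edges $Z_j\to A_i$ lowers it to $1$.

It would not suffice to apply (3) to whole districts. Take outcomes $Y_1,Y_2,Y_3$ and treatment $A$, with
$$\mathrm{pa}(A)=\{U_3\},\quad \mathrm{pa}(Y_1)=\{U_1,Z_1,Z_3\},\quad \mathrm{pa}(Y_2)=\{U_1,U_2,A\},\quad \mathrm{pa}(Y_3)=\{U_2,Z_2,U_3\}.$$
Here $T$ is one district, its closure contains $A$, and $J_t(T)=\vec H$ for all $t$. Yet level $1$ passes, with the overlapping blocks $\{Y_1,Y_2\}$, $\{Y_2\}$ and $\{Y_2,Y_3\}$. The proof glues such blocks together without recovering the individual mechanisms.

### 5.2 A Note on Scope

The lower bounds apply to every estimator. In particular, a formula valid on $\mathcal P$, built from Lipschitz operations and inversions with logarithmic modulus of continuity, must nest at least $h$ inversions.

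Theorem 6 concerns identification throughout $\mathcal P$, without added completeness conditions. For example, adding $Z_U\to A$ to the illustration in §2 makes the height infinite, although further assumptions may restore identification. The theorem does not settle whether the proximal ID algorithm is complete for generic identification with unknown proxy mechanisms.

## 6. Conclusions

The depth to which proximal steps must be nested is a property of the causal problem. For Gaussian proxies of exogenous confounders it can be read from the graph, and each level costs one exponential in sample size. We have not determined the best exponent in Theorem 6, or treated hidden variables that have parents.

## Appendix A. Proofs

### A.1 The Upper Bound

Suppose level $h$ passes, and take two models with $\|p-p'\|\le\eta$. Call a quantity *$t$-stable* if its values in the two models differ by at most $K\omega^{\circ t}(\eta)$, where $\omega^{\circ t}$ is the $t$-fold iterate. A $t$-stable quantity is also $(t+1)$-stable. By Lemma 2, $f_U$ is $1$-stable for every $U\in\vec U$.

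**Single blocks.** Fix $B$ and omit it from the notation of (3). We claim that $Q_{J_t}[C_t]$ is $t$-stable. For $t=0$ this is Lemma 4.

For the inductive step, let $D=J_t\setminus J_{t+1}$. No proxy of $D$ is a parent of $C_t$, so $Q_{J_{t+1}}[C_t]\prod_{U\in D}p(u)$ does not involve these proxies. Its convolution with $\varphi$ in the variables $D$ is therefore $Q_{J_t}[C_t]\prod_{U\in D}p(z_U)$. Lemma 2 shows that $Q_{J_{t+1}}[C_t]$ is $(t+1)$-stable, and Lemma 4 proves the claim.

**Gluing.** Call $S\subseteq T\cup\vec H$ *sealed* if it contains every child in $T$ of each of its hidden members. Unions and intersections of sealed sets are sealed. Let $\Phi_S$ be $\prod_{v\in S}f_v$ integrated over $S\cap\vec H$. Call a sealed set *good* if $\Phi_S$ is $h$-stable. If $S\subseteq S'$ are sealed, then $\Phi_{S'}$ is an integral of $\Phi_S$ against the bounded factors indexed by $S'\setminus S$.

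*If $S_1$, $S_2$ and $S_1\cap S_2$ are good, then so is $S_1\cup S_2$.* To see this, make three replacements in $\Phi_{S_1\cup S_2}$:

1. Change the factors on $S_1$ to those of the second model.
2. Change the factors on $S_1\cap S_2$ back.
3. Change the factors on $S_2$ to those of the second model.

Each costs at most $K\omega^{\circ h}(\eta)$, and at the end every factor comes from the second model.

**All blocks.** For a block $B$, put $\bar B=B\cup(J_h(B)\cap\mathrm{pa}(B))$. This set is sealed because $B$ admits no addition. It is good because $\Phi_{\bar B}=Q_{J_h(B)}[B]$ and $C_h(B)=B$.

If $v\in B$, then $B_h(v)\subseteq B$ and $\overline{B_h(v)}\subseteq\bar B$. Hence the unions of blocks are closed under intersection. For such a union $E$, put $\hat E=\bigcup_{v\in E}\overline{B_h(v)}$.

A hidden parent of $E$ outside $\hat E$ lies in $\vec U$, and can exist only if $h\ge1$. Its factor is then $h$-stable. So if $\hat E$ is good, any sealed set obtained from it by adding hidden parents of $E$ is good.

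We show by induction on $|E|$ that $\hat E$ is good. This is clear if $E$ is empty or a block. Otherwise $E=E_1\cup E_2$ for two smaller unions of blocks. The set $\hat E_1\cap\hat E_2$ consists of $\widehat{E_1\cap E_2}$ and some hidden parents of $E_1\cap E_2$, so it is good. Gluing shows that $\hat E=\hat E_1\cup\hat E_2$ is good.

Taking $E=T$ and adding its remaining hidden parents shows that $Q_{\vec H}[T]$ is $h$-stable. So is $\psi$, the integral of $Q_{\vec H}[T]\,p(\vec z)$ over $\vec z$ and $T\setminus\vec Y$. Letting $\eta\to0$ gives identification, and Lemma 1(b) gives the upper bound. ∎

### A.2 The Lower Bound

**Proposition 7.** There are constants $K,N^*$, independent of $h$, with the following property. Suppose level $h$ fails and $N\ge N^*$ is an integer. Put $N_h=N$ and $N_{t-1}=2^{N_t}$. Then two models in $\mathcal P$ satisfy
$$\|\psi^+-\psi^-\|\ge N^{-K},\qquad \|p^+-p^-\|\le2^{-N_0}.$$
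They differ in only one mechanism, and their mechanisms $f_v$, $v\in\vec O$, have $C^{s+1}$ norms at most $2$.

The proof repeats the cancellation (2) in an arbitrary graph. To route signals, we adapt the spanning-tree parity constructions of Shpitser and Pearl (2006) and Evans (2018, 2021). In those constructions the hidden signals are invisible. Here they leak through the proxies, and the leaks must be cancelled in turn.

*Proof.* Let $m=|\vec O|$. Choose $x$ such that $B=B_h(x)$ and $C=C_h(B)$ differ. Some vertex of $C\setminus B$ is $J_h(B)$-adjacent to $B$. Since $B$ admits no addition,
$$C\not\subseteq T.\tag{4}$$
List $B$ in its order of construction, $x=v_0,\dots,v_r$. Put
$$E_j=\{v_0,\dots,v_j\},\qquad J_{t,j}=J_t(E_j),\qquad C_{t,j}=C_t(E_j),\qquad C_{-1,j}=\emptyset.$$
Then $v_{j+1}$ is $J_{h,j}$-adjacent to $E_j$.

**Step 1: waves.** Take all hidden variables uniform. A *wave* is a function $\alpha e^{\mathrm ik\cdot\xi}$ of the vector $\xi$ of all variables, with real amplitude $\alpha$ and integer frequencies $k$.

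The operator $\mathbb E_J$ maps waves to waves. For $U\in J\cap\vec U$, it multiplies the amplitude by $\tau_{k_U}$ and moves the frequency $k_U$ to $Z_U$. For $L\in J\cap\vec L$, it gives zero unless $k_L=0$.

We will place finitely many waves at each $v\in\vec O$. Each depends only on $v$ and its parents, and has $k_v\ne0$. Set
$$f_v=1+\sum_{\gamma\text{ at }v}(\gamma+\bar\gamma)\quad(v\ne x),\qquad f_x^\pm=1\pm\mathrm{Re}\sum_{\gamma\text{ at }x}\gamma .$$
Each mechanism integrates to one in its own variable. Also $p^+-p^-=2\,\mathrm{Re}\,\Delta$, where
$$\Delta=\sum_{\gamma\text{ at }x}\mathbb E_{\vec H}\Big[\gamma\prod_{v\ne x}f_v\Big].$$
Here and below, products run over vertices of $\vec O$.

**Step 2: terms and their expansion.** A *term of type $j$* is a triple $(j,E,\mu)$, with $E_j\subseteq E\subseteq\vec O$ and $\mu$ a wave. Its *value* is $\mathbb E_{\vec H}[\mu\prod_{v\notin E}f_v]$. For $0\le t\le h$, it is *$t$-ready* if:

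- $E$ is $J_{t,j}$-connected;
- $\mu$ depends only on $E\cup\mathrm{pa}(E)$;
- $\mu$ has nonzero frequency at every sink of $E$, that is, every vertex of $E$ with no child in $E$.

A *marked* term also specifies a wave $\gamma$ placed at some $w\notin E$, and its value uses $f_w-\gamma$ in place of $f_w$. Readiness then also requires $w$ to be $J_{t,j}$-adjacent to $E$. A $t$-ready term is $t'$-ready for $0\le t'\le t$.

We *expand* a $t$-ready term as follows. Write $J=J_{t,j}$ and multiply out the product, so that each vertex contributes $1$, a placed wave, or a conjugate. Let $D$ be the $J$-component containing $E$ in the union of $E$ and the vertices that do not contribute $1$. The set $\partial D$ of its outside $J$-neighbours then contributes only $1$'s. Summing over the choices at all other vertices, the value becomes a sum of expressions
$$\mathbb E_{\vec H}\Big[(\mathbb E_J\nu)\prod_{v\notin D\cup\partial D}f_v\Big],\qquad \nu=\mu\prod_{v\in D\setminus E}\gamma_v .\tag{5}$$
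We may apply $\mathbb E_J$ to the *head* $\nu$ alone, because it shares no variable of $J$ with the remaining product. A marked vertex lies in $D\cup\partial D$, so the mark merely excludes the marked wave from the head.

In (5), insert $1=\prod_{v\in\partial D}\{f_v-(f_v-1)\}$. Let $S\subseteq\partial D$ be the set where $-(f_v-1)$ is chosen, and multiply those factors out into waves. Also multiply out every remaining $f_v$ with $v\in C_{t-1,j}$. This gives unmarked terms $(j,E',\mu')$ with the same total value, where $E'=D\cup S\cup C_{t-1,j}$. Zero terms are discarded.

For $t\ge1$ these terms are $(t-1)$-ready. The set $E'$ is $J_{t-1,j}$-connected. Any proxy introduced by $\mathbb E_J$ is a parent of $C_{t-1,j}$, by (3). Finally, no vertex of $C_{t-1,j}\setminus E_j$ is a sink. So a sink of $E'$ is either a sink of $E$ or has just contributed its own wave, and no other factor changes its frequency.

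**Step 3: gadgets.** Let $(j,E,\mu)$ be unmarked and $t$-ready, with $\mu=\alpha e^{\mathrm ik\cdot\xi}$. A *gadget realizing* it is a family of waves $\gamma_w$, one placed at each $w\in E$, with product $\mu$. We build it as follows.

A sink $v$ receives its own frequency $k_v$. A non-sink $v\in E$ receives own frequency $1$, and one of its children in $E$ receives frequency $k_v-1$ in the variable $v$. For $v\in\mathrm{pa}(E)\setminus E$, one child in $E$ receives $k_v$. Each amplitude has modulus $|\alpha|^{1/|E|}$, and the sign goes to $x$.

Order $E$ as $w_0,w_1,\dots$, beginning with $v_0,\dots,v_j$, so that each $w_i$ with $i\ge1$ shares a hidden parent with an earlier vertex. Choose this parent in $J_{h,i-1}$ if $i\le j$, and in $J_{t,j}$ otherwise. These *links* form a spanning tree of $E$. For each link, add a frequency $\lambda$ in its hidden variable to the earlier vertex's wave, and subtract it from the wave at $w_i$. The product is unchanged. The numbers $\lambda$ are chosen in Step 4.

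Write $f_{w_i}=\gamma_{w_i}+(f_{w_i}-\gamma_{w_i})$ successively for $i=1,2,\dots$. This shows that the contribution of $\gamma_x$ to $\Delta$ is the value of $(j,E,\mu)$ plus the values of the *remainders*
$$\big(\min(i-1,j),\ \{w_0,\dots,w_{i-1}\},\ \gamma_{w_0}\cdots\gamma_{w_{i-1}}\big)\quad\text{marked by }\gamma_{w_i},\qquad 1\le i<|E|.\tag{6}$$
Remainders of type $j$ are $t$-ready. Those of smaller type are $h$-ready.

A term *uses* the placed waves, or conjugates, that were multiplied to form it. It uses at most one per vertex.

**Step 4: the schedule.** For each $v\in T\setminus\vec Y$, choose a child $\pi(v)\in T$. For $v\in T$ put
$$\chi_v=\exp\Big\{\mathrm i\Big(\xi_v-\sum_{\pi(w)=v}\xi_w\Big)\Big\},\qquad\text{so that}\qquad\prod_{v\in T}\chi_v=\exp\Big(\mathrm i\sum_{v\in\vec Y}\xi_v\Big).$$
Let $\epsilon=N^{-(2s+4)m}$. The *seed* consists of the wave $\epsilon\chi_v$ at each $v\in T\setminus B$, and a gadget realizing the $h$-ready term $(r,B,\epsilon\prod_{v\in B}\chi_v)$.

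The seed is followed by stages $(t,j)$, of *level* $t$ and type $j$, in the order
$$(h,r);\quad(h-1,r),\dots,(h-1,0);\quad\dots;\quad(0,r),\dots,(0,0);\quad(-1,r),\dots,(-1,0).$$
The seed counts as level $h$. Each stage receives a list of terms. The list for $(h,r)$ comes from the seed's realized term by multiplying out $f_v$ for $v\in C\setminus B$. Its terms have vertex set $C$ and are $h$-ready.

At each stage of nonnegative level, do the following.

1. *Cancel* every listed term $(j,E,\mu)$ that uses only waves placed before this stage, by placing a gadget realizing $(j,E,-\mu)$. The other listed terms are *survivors*.
2. Send each survivor, and each remainder of a new gadget, to the next stage of its own type. If that stage has level $t'$, first expand it as a $(t'+1)$-ready term.

The seed's remainders are sent on in the same way. Step 3 supplies the readiness required in item 2.

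The lists refer to the final mechanisms, but the construction is not circular. The rules treat each choice of waves separately. Hence the terms cancelled at a stage depend only on the waves already placed.

Expansion preserves value, and each gadget after the seed replaces a cancelled term by its remainders. Therefore
$$\Delta=\text{the total value of the terms listed at level }-1.\tag{7}$$

It remains to choose the link frequencies. Give the links of level $h$, including those of the seed, the distinct frequencies $N,3N,9N,\dots$. The terms realized at this level have no hidden frequencies, so the links supply the only ones.

At a later stage of level $t$, let $F\ge1$ be the largest absolute frequency in any earlier wave. Give that stage's links the distinct frequencies $\Lambda,3\Lambda,9\Lambda,\dots$, where $\Lambda=6m^2F+N_t$. Before links are added, the new waves have frequencies at most $3mF$.

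**Step 5: small amplitudes.** We claim that, for $0\le t\le h$:

*A term listed at $(t-1,j)$ that uses no wave of level below $t$ has amplitude at most $\delta_t=\exp\{-N_t^2/(8m^2)\}$ in modulus.*

Such a term comes from expanding a survivor or remainder of level $t$. Let $\nu$ be the head in that expansion. The frequency of each link occurs in the waves used by $\nu$ with a net multiplicity in $\{-2,\dots,2\}$. Call the link *open* if this multiplicity is nonzero. Open links arise in two ways.

- In a head formed from the remainder (6), the link attaching $w_i$ is open. Its earlier end contributes $+\lambda$, and the wave carrying $-\lambda$ is excluded.
- If $\nu$ uses a wave of some gadget, but not that gadget's wave at $x$, then a link of its tree has exactly one end used. That link is open.

Suppose $t<h$. The survivor or remainder came from stage $(t,j)$. So the latest stage represented in $\nu$ is $(t,j')$ for some $j'\le j$. If the wave at $x$ was placed at that stage, the first case applies. Otherwise the second applies to a gadget of that stage. Either way, stage $(t,j')$ has an open link whose variable $U$ lies in $J_{t,j'}\subseteq J_{t,j}$.

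The links of that stage contribute $\Lambda\sum_l\beta_l3^l$ to the total frequency at $U$, with $|\beta_l|\le2$ and some $\beta_l\neq0$. This is a nonzero multiple of $\Lambda$, since the first nonzero $\beta_l$ is not divisible by $3$. All other contributions total at most $3m^2F\le\Lambda/2$. Hence the frequencies at $U$ of the waves used by $\nu$ sum to at least $N_t/2$ in modulus.

If $t=h$, a remainder has its own open link in $J_{h,j}$. A survivor has type $r$, and the second case gives an open link in $J_{h,r}$. Links supply the only hidden frequencies at this level, so the same conclusion holds.

Once $\mathbb E_{J_{t,j}}$ has been applied to $\nu$, this whole sum has been integrated out. That happened in at most $m$ nonzero portions, over this and earlier expansions. One portion has modulus at least $N_t/(2m)$. It contributed a factor at most $\delta_t$, or zero if $U\in\vec L$. All other factors have modulus at most one, which proves the claim.

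A term cancelled at level $t-1$ either falls under the claim or uses a wave from an earlier stage of that level. A gadget takes at most an $m$th root of the amplitude, and a level has at most $m$ stages. Thus
$$\text{every wave of level }t-1\text{ has modulus at most }\delta_t^{\,m^{-m}}=e^{-cN_t^2}.\tag{8}$$

**Step 6: smoothness.** Number the stages consecutively, and let $n_\sigma$ count the waves placed up to stage $\sigma$. A term is determined by the term it started from, its waves, and the sets $D,S$ in each expansion. Hence
$$n_{\sigma+1}\le n_\sigma+K4^{m\sigma}(2n_\sigma+1)^m,\qquad\text{so}\qquad n_\sigma\le\exp(K^\sigma).$$
The same count bounds the number of terms in (7). The largest frequency satisfies $F_\sigma\le K3^{n_\sigma}\max(F_{\sigma-1},N_t)$.

At level $t=h-l$, these counts and the ratio $F_\sigma/N_t$ are therefore at most $a_l=\exp\exp(K^{l+1})$. Since $a_{l+1}=\exp\{(\log a_l)^K\}$, induction gives $a_l\le N_{h-l}$ for all $l$, once $N$ exceeds a constant independent of $h$.

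So level $t$ has at most $N_t$ waves, with frequencies at most $N_t^2$. Level $h$ has amplitudes at most $N^{-2s-4}$ in modulus. By (8),
$$\|f_v-1\|_{C^{s+1}}\le\frac2N+2\sum_{t=1}^h2^{(2s+3)N_t}e^{-cN_t^2},$$
which tends to zero with $1/N$, uniformly in $h$. Both models therefore lie in $\mathcal P$. By (7) and Step 5,
$$\|p^+-p^-\|\le2^{m+1}N_0\delta_0\le2^{-N_0}.$$

**Step 7: the effects differ.** Consider the Fourier coefficient
$$\Theta=\int(\psi^+-\psi^-)\exp\Big(-\mathrm i\sum_{v\in\vec Y}\xi_v\Big)\,d\vec y\,d\vec a .$$
Only the mechanisms of $T$ enter it.

First keep only the waves of level $h$. These involve no proxies, so any product with an open link integrates to zero. By (4), a product over $T$ cannot contain a whole gadget of stage $(h,r)$. Hence only seed waves contribute, and their amplitudes are positive. The product of all seed waves contributes $\epsilon^{1+|T\setminus B|}\ge\epsilon^m$.

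By (8), the other levels change $\Theta$ by at most $K\sum_{t=1}^h2^{N_t}e^{-cN_t^2}$. This is below $\epsilon^m/2$ for large $N$, uniformly in $h$. Thus $\|\psi^+-\psi^-\|\ge|\Theta|\ge\epsilon^m/2$. ∎

### A.3 Proof of Theorem 6

Identification and the upper bound were proved in §A.1.

If $1\le h<\infty$, then level $h-1$ fails. Proposition 7 gives $\|p^+-p^-\|\le1/n$ for some $N\le K\log_hn$, and Lemma 1(a) gives the lower bound. If $h=0$, apply Lemma 1(a) with one outcome mechanism equal to $1\pm(\cos y)/(2n)$, and with the hidden variables and the other vertices of $\vec O$ uniform.

If the height is infinite, every level fails. Fix $N\ge N^*$ and let the level in Proposition 7 tend to infinity. By the Arzelà–Ascoli theorem, a subsequence of the pairs of models converges in $C^s$ to a pair in $\mathcal P$. The limits have equal observed densities, and their effects differ by at least $N^{-K}$. ∎
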